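# TESTING POSITIVITY IS NEARLY AS HARD AS ESTIMATION OVER SYMMETRIC CONVEX CLASSES CLOSED UNDER POSITIVE PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the mean of a Gaussian vector with known variance is nonnegative. The alternative lies in a closed, convex and symmetric class that contains the positive parts of its elements. For every such class, the minimax Euclidean separation rate equals the minimax estimation error, up to a power of the logarithm of the ratio of that error to the noise level. This covers Hölder balls of order at most one on any metric space with any design, Sobolev and total variation balls on any graph, and norm-constrained ReLU networks. For classes stable under all contractions that fix the origin, the equivalence extends, up to a power of $\log n$, to the $\ell_p$ distances with $1\le p\le2$ (the null being then restricted to the class) and to the estimation of the $\ell_1$ norm. The proof matches the moments of two priors whose coordinates need not be independent.

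**Mathematics Subject Classification.** 62G10, 62C20.

*Keywords and phrases:* Test of positivity, qualitative hypothesis, minimax separation rate, moment matching, Poincaré inequality, nonsmooth functional.

## 1. INTRODUCTION

We observe
$$\mathbf Y=\mathbf f+\sigma\boldsymbol\varepsilon,\tag{1}$$
where $\mathbf f\in\mathbb R^n$ is unknown, $\sigma>0$ is known and $\boldsymbol\varepsilon$ is a standard Gaussian vector. Taking $f_i=F(x_i)$ gives regression on an arbitrary deterministic design. The null hypothesis is that $\mathbf f$ belongs to the cone
$$\mathcal C=\{\mathbf f\in\mathbb R^n,\ f_i\ge0\text{ for all }i\}.$$
Absolute values, maxima, and positive and negative parts of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, so the distance from $\mathbf f$ to $\mathcal C$ is $\|\mathbf f_-\|$. Under the alternative, $\mathbf f$ lies in a nonempty, closed and convex set $\mathcal F=-\mathcal F$. Such a set will be called a *class*.

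Baraud, Huet and Laurent [3] built tests from linear spaces whose orthogonal projectors preserve the cone. In their bound, a space of dimension $D$ contributes $D\sigma^2$ to the squared separation rate, just as it does to an estimation risk. For a linear hypothesis it would contribute only $\sqrt D\sigma^2$. We ask how general this loss is. Their requirement makes sense for any class, with $\Pi_{\mathcal F}$ the Euclidean projection onto $\mathcal F$:

**Property (S):** $\Pi_{\mathcal F}(\mathcal C)\subset\mathcal C$.

As we shall see, it holds exactly when $\mathbf f_+\in\mathcal F$ for all $\mathbf f\in\mathcal F$. Let $\rho$ be the minimax separation rate over $\mathcal F$, and $R_2^2$ the minimax quadratic risk for estimating $\mathbf f$ over $\mathcal F$. Our main result is that Property (S) alone implies
$$c\,\frac{R_2}{\log^8(2+R_2/\sigma)}\le\rho\le C R_2,\tag{2}$$
where $c$ and $C$ depend only on the prescribed error probabilities. Neither $n$ nor the design enters the comparison, and $R_2$ need not be known.

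Results of this kind were available for particular classes. Juditsky and Nemirovski [11] treated Hölder balls on an interval in the white noise model, following the work of Lepski, Nemirovski and Spokoiny [13] on the estimation of norms. Cai and Low [7] and Han, Jiao and Mukherjee [10] sharpened the results on norms. Blanchard, Carpentier and Gutzeit [5] proved that $\rho\ge c\sigma\sqrt n/\log^{3/2}n$ for $\mathcal F=\mathbb R^n$. These lower bounds place independent coefficients with matching moments on many disjointly supported bumps. Thépaut and Verzelen [16] matched moments for matrices, using orthogonal invariance instead. A general class comes with neither structure.

Our proof starts from an arbitrary packing of $\mathcal F$. Maximising a penalised entropy yields a prior on the packing that satisfies a Poincaré inequality once a little noise is added. From independent copies of this prior we build a path of priors that leads out of the cone while all low-order moments stay constant. The Poincaré inequality then shows that no test can separate the two ends of the path. Iterated Poincaré inequalities are used for other purposes in [6, 9], and the link between second variations of entropy and maximal correlation is described in [1]. To our knowledge, their combination into a testing lower bound is new.

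The exponent in (2) is not optimised, and better ones are known in the special cases above. We do not treat monotonicity or Hölder smoothness larger than one.

Section 2 describes a test attaining the upper bound. The results are stated in Section 3 and illustrated in Section 4. The proofs are in Section 5.

## 2. THE TESTING PROCEDURE

We fix $\alpha,\beta\in\,]0,1/2[$ and denote by $z_u$ the $1-u$ quantile of the standard Gaussian law. The test combines two standard devices: duplicating a Gaussian observation [14], and learning an alternative on one half of the data (see for instance [18]).

Draw a standard Gaussian vector $\boldsymbol\varepsilon'$ independent of $\mathbf Y$. The vectors $\mathbf Y'=\mathbf Y+\sigma\boldsymbol\varepsilon'$ and $\mathbf Y''=\mathbf Y-\sigma\boldsymbol\varepsilon'$ are independent, with law $\mathcal N(\mathbf f,2\sigma^2I)$. Let $\hat{\mathbf f}$ be any estimator based on $\mathbf Y'$. Set $\hat{\mathbf u}=\hat{\mathbf f}_-/\|\hat{\mathbf f}_-\|$, with $\hat{\mathbf u}=0$ if $\hat{\mathbf f}\in\mathcal C$, and
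$$T_\alpha=-\langle\hat{\mathbf u},\mathbf Y''\rangle-\sqrt2\,\sigma z_\alpha .$$
The test rejects when $T_\alpha>0$.

## 3. NON ASYMPTOTIC RATES OF TESTING

### 3.1. Level and power

**Proposition 1.** *For all $\mathbf f\in\mathcal C$, $P_{\mathbf f}(T_\alpha>0)\le\alpha$. Moreover, $P_{\mathbf f}(T_\alpha>0)\ge1-\beta$ whenever*
$$\|\mathbf f_-\|>\big(8E_{\mathbf f}\|\hat{\mathbf f}-\mathbf f\|^2/\beta\big)^{1/2}+\sqrt2\,\sigma(z_\alpha+z_{\beta/2}).$$

Only the risk at $\mathbf f$ appears, so the test adapts wherever the estimator does.

### 3.2. Uniform rates in Euclidean distance

For $1\le p\le2$, let
$$R_p^2=\inf_{\hat{\mathbf f}}\sup_{\mathbf f\in\mathcal F}E_{\mathbf f}\|\hat{\mathbf f}-\mathbf f\|_p^2 .$$
We define $\rho$ as the infimum of the $r>0$ for which some possibly randomised test has level $\alpha$ on $\mathcal C$ and power at least $1-\beta$ on $\{\mathbf f\in\mathcal F,\ \|\mathbf f_-\|\ge r\}$. We define $\rho_p^\circ$ in the same way, with $\|\mathbf f_-\|_p$ in place of $\|\mathbf f_-\|$ and with the level required on $\mathcal C\cap\mathcal F$ only. Thus $\rho$ corresponds to the formulation of [3], and $\rho_p^\circ$ to that of [11]. To compare with the normalised distance of [3], divide by $\sqrt n$.

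We work under a relaxation of Property (S), indexed by $A\ge1$.

**Property (S$_A$):** For all $\mathbf f\in\mathcal F$, $|\mathbf f|\in A\mathcal F$.

**Theorem 1.** *Let $\mathcal F$ be a class satisfying (S$_A$), and set $\gamma=\log_2(1+A)$. Then*
$$c(\alpha,\beta,A)\,\frac{R_2}{\log^{6+\gamma}(2+R_2/\sigma)}\le\rho_2^\circ\le\rho\le C(\alpha,\beta)\,R_2 ,$$
*where the constants are positive and depend only on their arguments.*

**Comments.**

- Let $\mathcal A,\mathcal B$ be closed convex sets with $\Pi_{\mathcal A}(\mathcal B)\subset\mathcal B$. For $\mathbf a\in\mathcal A$ and $\mathbf b=\Pi_{\mathcal B}\mathbf a$, the point $\Pi_{\mathcal A}\mathbf b\in\mathcal B$ is at least as close to $\mathbf a$ as $\mathbf b$ is, so it equals $\mathbf b$. Hence $\Pi_{\mathcal B}(\mathcal A)\subset\mathcal A$. It follows that (S) is equivalent to stability under $\mathbf f\mapsto\mathbf f_+$. Consequently (S$_1$) implies (S), which implies (S$_2$), and (2) follows from the theorem.
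- Knowing that $\mathbf f\in\mathcal F$ under the null improves the rate by at most a logarithmic factor.
- The lower bound applies *a fortiori* when $\sigma$ is unknown. The positivity test of [3], which does not use $\sigma$, is therefore optimal up to logarithms on any class satisfying (S) for which its separation bound has the order of $R_2$.

### 3.3. Other distances and nonsmooth functionals

We now use a stronger stability assumption, which implies (S$_1$).

**Property (T):** If $\mathbf f\in\mathcal F$ and $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\varphi(0)=0$, then $(\varphi(f_i))_{i\le n}\in\mathcal F$.

Let $e_p$ and $e$ be the minimax root mean square errors over $\mathcal F$ for estimating the numbers $\|\mathbf f_-\|_p$ and $\|\mathbf f\|_1$ respectively.

**Theorem 2.** *Let $n\ge2$, $1\le p\le2$, and let $\mathcal F$ be a class satisfying (T). Then $\rho_p^\circ$ and $e_p$ both lie between*
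$$c(\alpha,\beta)\,R_p/\log^{10}n\qquad\text{and}\qquad C(\alpha,\beta)\,R_p .$$
*For $p=1$, so does $e$.*

**Comment.** Over every such class, estimating the single number $\|\mathbf f\|_1$ is nearly as hard as estimating the whole vector in $\ell_1$. This is the phenomenon found in [13] for Hölder balls.

## 4. EXAMPLES

### 4.1. Classes to which the results apply

**Hölder balls.** Let $x_1,\dots,x_n$ be any points of a metric space $(\mathcal X,d)$, and let $s\in\,]0,1]$. The class
$$\{\mathbf f,\ |f_i-f_j|\le L\,d(x_i,x_j)^s\text{ for all }i,j\}$$
satisfies (T). The comparison with estimation holds design by design, with constants independent of $s$, of $L$ and of the dimension of $\mathcal X$.

**Sequence spaces.** A class invariant under changes of sign of the coordinates satisfies (T). This includes all weighted $\ell_q$ balls with $q\ge1$.

**Networks.** Consider feedforward networks of any width and depth. Each unit takes the positive part of a linear combination of the inputs and of earlier units, with coefficients of $\ell_1$ norm at most one. The output is $L$ times such a combination. On any design, the closure of the set of output vectors is a class satisfying (S).

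**Graphs.** Let $w_{ij}=w_{ji}\ge0$ be edge weights and $(\mathcal L\mathbf f)_i=\sum_jw_{ij}(f_i-f_j)$. For $q\ge1$ the class
$$\mathcal F_q=\Big\{\mathbf f,\ \sum_{i<j}w_{ij}|f_i-f_j|^q\le L^q\Big\}$$
satisfies (T). The second-order trend filtering class $\{\|\mathcal L\mathbf f\|_1\le L\}$ of [17] satisfies (S$_2$), because $\mathcal L|\mathbf f|\le|\mathcal L\mathbf f|$ and the coordinates of $\mathcal L|\mathbf f|$ sum to zero.

The class $\mathcal F_2$ is an ellipsoid, so its estimation risk is known up to constants [8]. Theorem 1 gives the following.

**Corollary 1.** *For any weighted graph, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal L$, and set $r^2=\max_k\min(k\sigma^2,L^2/\lambda_k)$, where $L>0$ and $L^2/0=\infty$. Over $\mathcal F_2$,*
$$c(\alpha,\beta)\,r/\log^7(2+r/\sigma)\le\rho\le C(\alpha,\beta)\,r .$$

For testing $\mathbf f=0$, the term $k\sigma^2$ is replaced by $\sqrt k\sigma^2$; see [2]. In this quadratic case, disjointly supported bumps could also be sought through the higher-order Cheeger inequalities of [12].

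### 4.2. The role of the assumptions

Neither stability nor symmetry can simply be dropped. Take $\sigma=1$ and $T=\|\mathbf Y_-\|^2$. Under the null, $T\le\|\boldsymbol\varepsilon_-\|^2$, which has mean $n/2$ and variance of order $n$. For every $\mathbf f$, the Gaussian Poincaré inequality gives $\operatorname{Var}T\le4ET$.

For even $n$, the linear space $\{(\mathbf g,-\mathbf g),\ \mathbf g\in\mathbb R^{n/2}\}$ is a class without Property (S). On it, $ET=n/2+\|\mathbf f_-\|^2$. The convex set $-\mathcal C$ satisfies (S) but is not symmetric. On it, $ET\ge n/2+\|\mathbf f_-\|^2/2$. In both cases Chebyshev's inequality gives $\rho^2\le C\sqrt n$, whereas $R_2^2$ is of order $n$.

## 5. PROOFS

By scaling we take $\sigma=1$. The letters $\boldsymbol\xi$ and $\boldsymbol\zeta$ denote standard Gaussian vectors independent of everything else.

### 5.1. Proposition 1 and the upper bounds

Condition on $\mathbf Y'$. If $\hat{\mathbf u}=0$, the test accepts. Otherwise $-\langle\hat{\mathbf u},\mathbf Y''\rangle$ is Gaussian with variance 2 and mean $-\langle\hat{\mathbf u},\mathbf f\rangle$. This mean is nonpositive for $\mathbf f\in\mathcal C$, which gives the level. In all cases,
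$$-\langle\hat{\mathbf u},\mathbf f\rangle\ge\|\hat{\mathbf f}_-\|-\|\hat{\mathbf f}-\mathbf f\|\ge\|\mathbf f_-\|-2\|\hat{\mathbf f}-\mathbf f\|.$$
Markov's inequality, applied to $\|\hat{\mathbf f}-\mathbf f\|^2$ at probability $\beta/2$, gives the power.

Since $\mathcal F/\sqrt2\subset\mathcal F$, the minimax quadratic risk based on $\mathbf Y'$ is at most $2R_2^2$. Hence $\rho\le C(R_2+1)$. Let $r_0=\sup_{\mathcal F}\|\mathbf f\|$. Trivially $\rho\le r_0$, and the two-point bound gives $R_2\ge c\min(r_0,1)$. Together these yield $\rho\le CR_2$.

The upper bounds in Theorem 2 follow by plugging a nearly minimax estimator into $\|\mathbf f_-\|_p$ or $\|\mathbf f\|_1$, and using Markov's inequality for the test.

### 5.2. A lower bound from any packing

**Proposition 2.** *Let $\mathcal F$ be a class satisfying (S$_A$), and let $1\le p\le2$, $D>0$, $\Delta>0$ and $B\ge1$. Assume that some $\mathcal H\subset\mathcal F$ has more than $e^D$ points and that, for all $\mathbf h\ne\mathbf h'$ in $\mathcal H$,*
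$$\|\mathbf h\|^2\le16D,\qquad\|\mathbf h\|_p\le B\Delta,\qquad\|\mathbf h-\mathbf h'\|_p\ge\Delta .$$
*Then $\rho_p^\circ$, $e_p$ and, if $p=1$, $e$ are at least $c(\alpha,\beta,A)\,\Delta/\log^{6+\gamma}(2+D+B)$.*

We need two lemmas, which are proved at the end of this subsection. A function is called *regular* if it is smooth and all its derivatives have at most polynomial growth. A *hinge* is a function $x\mapsto(\pm x-c)_+$ with $c\in\mathbb R$.

**Lemma 1.** *Let $K\ge2$ be an integer and $s,t>0$. Let $(\mathbf f_\theta)_{0\le\theta\le\theta_1}$ be random vectors on a finite probability space, continuously differentiable in $\theta$, with $\|\partial_\theta\mathbf f_\theta\|\le v$. Assume that:*

*(i) $EQ(\mathbf f_\theta)$ does not depend on $\theta$, for every polynomial $Q$ of degree less than $K$;*

*(ii) $\operatorname{Var}w(\mathbf f_\theta+s\boldsymbol\xi)\le\lambda E\|\nabla w(\mathbf f_\theta+s\boldsymbol\xi)\|^2$, for every $\theta$ and every regular $w$.*

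*Then the total variation distance between the laws of $\mathbf f_\theta+\sqrt{s^2+t^2}\,\boldsymbol\xi$ at $\theta=0$ and at $\theta=\theta_1$ is at most*
$$\theta_1\,v\,\lambda^{(K-1)/2}\sqrt{K!}\;t^{-K}.$$

**Lemma 2.** *There is an absolute constant $C_0$ for which the following holds. Let $D\ge3$, and let $\mathcal H\subset\mathbb R^n$ consist of $N=\lceil e^D\rceil$ points with $\|\mathbf h\|^2\le16D$. Then $\mathcal H$ carries a probability $\mu$ that has no atom larger than $1/2$ and enjoys the property below.*

*Let $a>0$ and $\Theta(\mathbf h)=(\varphi_i(h_i))_{i\le n}$, where each $\varphi_i$ is a constant plus a linear combination of hinges whose coefficients have absolute sum at most $a$. Then, for $s=C_0a\log D$, $\mathbf h\sim\mu$ and every regular $w$,*
$$\operatorname{Var}\Big(E\big[w(\Theta(\mathbf h)+s\boldsymbol\xi)\mid\mathbf h\big]\Big)\le s^2E\|\nabla w(\Theta(\mathbf h)+s\boldsymbol\xi)\|^2 .$$

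*Proof of Proposition 2.* Set $\eta=1-\alpha-\beta$.

Suppose first that $D<3$. Since $\mathcal H$ has at least two points, some $\mathbf h\in\pm\mathcal H$ satisfies $\|\mathbf h_-\|_p\ge\Delta/4$ and $\|\mathbf h\|\le7$. The laws of $\mathbf Y$ at $0$ and at $\eta\mathbf h/7$ are within $\eta/2$ in total variation, and the two-point bounds for testing and estimation give the result.

From now on $D\ge3$. We keep $\lceil e^D\rceil$ points of $\mathcal H$ and take $\mu$ from Lemma 2. Let $K$ be the smallest power of two with $K\ge K_0\log(2+D+B)$, where $K_0\ge4$ is a sufficiently large constant depending on $\alpha$, $\beta$ and $A$.

**A path of priors.** Let $\mathbf X$ be the difference of two independent draws from $\mu$. Let $\mathbf W_0,\dots,\mathbf W_{K-1}$ be independent, each being a sum of $K^2$ independent copies of $\mathbf X$. This uses $2K^3$ draws from $\mu$. Define
$$\mathbf M_l=\Big(\mathbf W_l-\max_{j\ne l}\mathbf W_j\Big)_+=\max_j\mathbf W_j-\max_{j\ne l}\mathbf W_j .$$
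These vectors are nonnegative and exchangeable, and their supports are disjoint. With $\kappa=1/(8K^{3+\gamma})$, set
$$\mathbf f_\theta=\kappa\sum_{l=0}^{K-1}\Big[\cos\frac\pi K-\cos\Big(\theta+\frac{2\pi l}K\Big)\Big]\mathbf M_l .$$

If $\mathbf g,\mathbf g'\in x\mathcal F$, then
$$\max(\mathbf g,\mathbf g')=\frac{\mathbf g+\mathbf g'}2+\Big|\frac{\mathbf g-\mathbf g'}2\Big|\in(1+A)x\mathcal F .$$
We have $\mathbf W_l\in2K^2\mathcal F$. Computing the maxima along a binary tree of depth $\log_2K$ gives $\mathbf M_l\in4K^{2+\gamma}\mathcal F$. Hence $\mathbf f_\theta\in\mathcal F$ for all $\theta$. Since $\mathbf M_l\le|\mathbf W_l-\mathbf W_j|$ for any $j\ne l$, we also have
$$\|\mathbf f_\theta\|_p\le B\Delta,\qquad\|\partial_\theta\mathbf f_\theta\|\le2\sqrt D .\tag{3}$$

At $\theta=\pi/K$ all the brackets are nonnegative. At $\theta=0$ only the bracket with $l=0$ is negative, and $1-\cos(\pi/K)\ge2/K^2$. As the supports are disjoint,
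$$\mathbf f_{\pi/K}\in\mathcal C,\qquad(\mathbf f_0)_-\ge2\kappa K^{-2}\,\mathbf M_0 .\tag{4}$$

**Distance to the cone.** Write $\mathbf W_0=\mathbf W'+\mathbf X$, where $\mathbf X$ is the last summand. Fix a coordinate, omit its index, and let $m=\max_{j\ne0}W_j$. The summands of $W_0$ are symmetric, so they can be written as their absolute values times independent uniform signs $\epsilon_1,\dots,\epsilon_{K^2}$. With $\chi=\mathbb 1\{W_0\ge m\}$,
$$P(W'<m\le W_0)\le\tfrac12P\big(W'-|X|<m\le W'+|X|\big)=E[\chi\,\epsilon_{K^2}].$$
By exchangeability of the summands and the Cauchy–Schwarz inequality,
$$E[\chi\,\epsilon_{K^2}]=K^{-2}E\Big[(\chi-\tfrac12)\sum_j\epsilon_j\Big]\le\frac1{2K}.$$
(This is the classical bound on the influences of a monotone Boolean function.) Since $P(W_0\ge m)\ge1/K$, we get $P(W'\ge m)\ge1/(2K)$.

The event $\{W'\ge m\}$ is independent of $\mathbf X$, and $M_0\ge X_+$ on it. Thus $E[\mathbf M_0\mid\mathbf X]\ge\mathbf X_+/(2K)$ in every coordinate. Jensen's inequality, the symmetry of $\mathbf X$ and $P(\mathbf X\ne0)\ge1/2$ give
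$$E\|\mathbf M_0\|_p\ge\frac{E\|\mathbf X_+\|_p}{2K}\ge\frac{E\|\mathbf X\|_p}{4K}\ge\frac\Delta{8K}.$$
Set $r=\Delta/(64K^{6+\gamma})$. By (4) and then (3),
$$E\|(\mathbf f_0)_-\|_p\ge2r,\qquad P\big(\|(\mathbf f_0)_-\|_p\ge r\big)\ge\frac1{64BK^{6+\gamma}} .\tag{5}$$

**The two ends cannot be distinguished.** Let $Q$ be a polynomial of degree less than $K$. Then $\theta\mapsto EQ(\mathbf f_\theta)$ is a trigonometric polynomial of degree less than $K$. By exchangeability it has period $2\pi/K$, so it is constant. This is condition (i) of Lemma 1.

To check (ii), fix all the draws from $\mu$ except one, say $\mathbf h$, which enters $\mathbf W_l$. In coordinate $i$, the value $x$ of $\mathbf W_l$ equals $\pm h_i$ plus a constant. Let $m_1\ge m_2$ be the two largest values of the other $\mathbf W_j$ in that coordinate, with $m_1$ attained at index $l'$. In that coordinate,
$$M_l=(x-m_1)_+,\qquad M_{l'}=m_1-m_2-(x-m_2)_++(x-m_1)_+,$$
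and the other $M_j$ vanish. Therefore $\mathbf h\mapsto\mathbf f_\theta$ has the form required in Lemma 2, with $a=6\kappa$. The corresponding $s=6C_0\kappa\log D$ is at most $C_0K^{-3}$.

Decompose the variance of $w(\mathbf f_\theta+s\boldsymbol\xi)$ by conditioning on all the draws. The Gaussian Poincaré inequality bounds the conditional variance. The Efron–Stein inequality and Lemma 2 bound the variance of the conditional mean. This gives (ii) with
$$\lambda=(1+2K^3)s^2\le3C_0^2K^{-3}.$$
Take $t^2=1/K-s^2$, which is at least $1/(2K)$ for $K_0$ large. By Lemma 1 and (3), the total variation distance between the laws of $\mathbf f_0+\boldsymbol\xi/\sqrt K$ and $\mathbf f_{\pi/K}+\boldsymbol\xi/\sqrt K$ is at most
$$9\sqrt D\,\big(6C_0^2/K\big)^{(K-1)/2}\le e^{-K},\tag{6}$$
where we used $D\le e^K$ and took $K_0$ large.

**Conclusion.** Suppose that $\rho_p^\circ<r$, and take a test that achieves separation $r$. From one observation $\mathbf Z\sim\mathcal N(\mathbf f,I/K)$ and independent standard Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ with average $\bar{\boldsymbol\xi}$, form the vectors $\mathbf Z+\boldsymbol\xi_j-\bar{\boldsymbol\xi}$. They are independent with law $\mathcal N(\mathbf f,I)$.

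Apply the test to each of them, and reject if the proportion of rejections exceeds $\alpha+\eta/2$. By Hoeffding's inequality, both error probabilities are now at most $e^{-K\eta^2/2}$. Then (4), (5) and (6) imply
$$\frac1{64BK^{6+\gamma}}\le2e^{-K\eta^2/2}+e^{-K}.$$
Since $B\le e^{K/K_0}$ and $K\ge K_0$, this is false for $K_0$ large. Hence $\rho_p^\circ\ge r$.

Finally, let $\Phi(\mathbf f)=\|\mathbf f_-\|_p$ or, when $p=1$, $\Phi(\mathbf f)=\|\mathbf f\|_1=\sum_if_i+2\|\mathbf f_-\|_1$. By (4), (5) and condition (i),
$$E\Phi(\mathbf f_0)-E\Phi(\mathbf f_{\pi/K})\ge2r .$$
By (3), an estimator of $\Phi$ can be truncated to $[0,B\Delta]$ without increasing its error under either prior. Bound (6) remains true when noise is added, so the two expectations of the truncated estimator differ by at most $B\Delta e^{-K}\le r$. Its mean absolute error is thus at least $r/2$ under one of the priors. ∎

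*Proof of Lemma 1.* Let $\phi:\mathbb R^n\to[0,1]$ be measurable and set $u(\mathbf z)=E\phi(\mathbf z+t\boldsymbol\zeta)$. For a multi-index $\nu$, we have $\partial^\nu u(\mathbf z)=t^{-|\nu|}E[\phi(\mathbf z+t\boldsymbol\zeta)H_\nu(\boldsymbol\zeta)]$, where the Hermite polynomials $H_\nu$ are orthogonal with $EH_\nu^2=\nu!$. Bessel's inequality gives
$$\|\nabla^Ku(\mathbf z)\|^2=\sum_{|\nu|=K}\frac{K!}{\nu!}\big(\partial^\nu u(\mathbf z)\big)^2\le K!\,t^{-2K}.$$

Fix $\theta$ and let $\mathbf Z_\theta=\mathbf f_\theta+s\boldsymbol\xi$. There is a polynomial $Q$ of degree less than $K$ such that $E\,\partial^\nu(u-Q)(\mathbf Z_\theta)=0$ for all $|\nu|<K$: its coefficients are determined successively, from the highest degree down. Apply (ii) to each entry of $\nabla^j(u-Q)$, for $j=1,\dots,K-1$. Since $\nabla^KQ=0$, we obtain
$$E\|\nabla(u-Q)(\mathbf Z_\theta)\|^2\le\lambda^{K-1}K!\,t^{-2K}.$$
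The function $\mathbf z\mapsto EQ(\mathbf z+s\boldsymbol\xi)$ is also a polynomial of degree less than $K$. Differentiating (i) therefore gives $E\langle\partial_\theta\mathbf f_\theta,\nabla Q(\mathbf Z_\theta)\rangle=0$. Hence
$$\big|\partial_\theta Eu(\mathbf Z_\theta)\big|=\big|E\langle\partial_\theta\mathbf f_\theta,\nabla(u-Q)(\mathbf Z_\theta)\rangle\big|\le v\,\lambda^{(K-1)/2}\sqrt{K!}\;t^{-K}.$$
It remains to integrate in $\theta$ and take the supremum over $\phi$. ∎

*Proof of Lemma 2.* We first embed $\mathcal H$ in a larger space, where all the maps $\Theta$ become affine.

**The embedding.** Let $J=\lceil\log_2\sqrt N\rceil$, and let $k$ be the least integer with $2^k>J$. Then $k\le C\log D$. For $x\in[0,2^J]$, let $j(x)$ be the least integer $j\ge0$ with $x\le2^j$.

Let $\mathcal I$ be the family of dyadic intervals of $\{0,\dots,2^k-1\}$. Each integer in this range lies in $k+1$ of them. For $c\in[0,2^J]$, the set $\{0,\dots,j(c)-1\}$ is the disjoint union of a family $\mathcal I_c$ of at most $k$ of them, as in the Rademacher–Menshov argument. In the Hilbert space $L_2(\mathbb R_+)^{J+1}\oplus\mathbb R^{\mathcal I}$, with $\mathbf e_j$ and $\mathbf e_I$ marking the components, define
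$$\psi(x)=\Big(2^{j(x)/2}\mathbb 1_{[0,x]}\mathbf e_{j(x)},\ x\sum_{I\ni j(x)}\mathbf e_I\Big),\qquad
v_c=\Big(\sum_{j=j(c)}^J2^{-j/2}\mathbb 1_{[0,c]}\mathbf e_j,\ \sum_{I\in\mathcal I_c}\mathbf e_I\Big).$$
Distinguishing the cases $j(x)\ge j(c)$ and $j(x)<j(c)$, we see that $\langle v_c,\psi(x)\rangle=\min(x,c)$. Moreover,
$$\|v_c\|^2\le k+2,\qquad\|\psi(x)\|^2\le1+(k+3)x^2 .$$

Let $b_i=\max_{\mathcal H}|h_i|/\sqrt N$, so that $\sum_ib_i^2\le N^{-1}\sum_{\mathcal H}\|\mathbf h\|^2\le16D$. Set
$$\Psi_i(x)=\frac{b_i}{8\sqrt{k+5}}\big(\psi(x_+/b_i),\psi(x_-/b_i)\big),$$
with $\Psi_i=0$ if $b_i=0$. Let $\Psi(\mathbf h)=(\Psi_i(h_i))_{i\le n}$, in the orthogonal sum of $n$ blocks. Then $\|\Psi(\mathbf h)\|^2\le D/4$ on $\mathcal H$. Since $\mathcal H$ is finite, we may replace each block by a finite-dimensional subspace.

We have $(x-c)_+=x_+-\min(x_+,c)$ for $c\ge0$, and $(x-c)_+=x_++|c|-\min(x_-,|c|)$ for $c<0$. Also $x_+=\min(x_+,2^Jb_i)$ on the values taken by $h_i$. The same identities hold with $-x$ in place of $x$. On these values, every hinge is therefore a constant plus a linear form in $\Psi_i(x)$, of norm at most $16(k+5)\le C_0\log D$. As the blocks are orthogonal,
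$$\Theta(\mathbf h)=\mathbf c+G\,\Psi(\mathbf h)\quad\text{on }\mathcal H,\qquad\|G\|_{\rm op}\le s,\tag{7}$$
for some vector $\mathbf c$ and some matrix $G$.

**Choice of $\mu$.** For a probability $\mu$ on $\mathcal H$, let $\mathsf H(\mu)$ be its entropy. Let $\mathsf I(\mu)$ be the mutual information between $\mathbf h\sim\mu$ and $\mathbf Z=\Psi(\mathbf h)+\boldsymbol\zeta$. We have $0\le\mathsf I(\mu)\le E\|\Psi(\mathbf h)\|^2/2\le D/8$.

Choose $\mu$ to maximise the continuous function $\mathsf H-2\mathsf I$. Comparison with the uniform law gives $\mathsf H(\mu)\ge\log N-D/4$. An atom of mass $\omega$ forces $\mathsf H(\mu)\le\log2+(1-\omega)\log N$. Hence $\omega\le1/4+(\log2)/D\le1/2$.

Let $g$ be a function on the support of $\mu$ with $Eg(\mathbf h)=0$. Replacing $\mu$ by $(1+\tau g)\mu$ multiplies the density of $\mathbf Z$ by $1+\tau E[g(\mathbf h)\mid\mathbf Z]$. Up to an additive constant, $\mathsf I$ is the differential entropy of $\mathbf Z$. The second derivative of $\mathsf H-2\mathsf I$ at $\tau=0$ is thus
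$$-Eg(\mathbf h)^2+2E\big(E[g(\mathbf h)\mid\mathbf Z]\big)^2,$$
and it is nonpositive by maximality.

So conditional expectation given $\mathbf Z$, acting on centred functions of $\mathbf h$, has squared norm at most $1/2$. The same holds for its adjoint, that is, $\operatorname{Var}E[u(\mathbf Z)\mid\mathbf h]\le\frac12\operatorname{Var}u(\mathbf Z)$. For regular $u$, the variance decomposition and the Gaussian Poincaré inequality yield
$$\operatorname{Var}E[u(\mathbf Z)\mid\mathbf h]\le E\operatorname{Var}(u(\mathbf Z)\mid\mathbf h)\le E\|\nabla u(\mathbf Z)\|^2 .\tag{8}$$

**End of the proof.** With $G$ as in (7), let $\boldsymbol\zeta'\sim\mathcal N(0,s^2I-GG^\top)$ be independent of $(\mathbf h,\boldsymbol\zeta)$. Given $\mathbf h$, the vector $\mathbf c+G\mathbf Z+\boldsymbol\zeta'$ has the law of $\Theta(\mathbf h)+s\boldsymbol\xi$. Apply (8) to $u(\mathbf z)=Ew(\mathbf c+G\mathbf z+\boldsymbol\zeta')$. Since $\nabla u(\mathbf z)=G^\top E\nabla w(\mathbf c+G\mathbf z+\boldsymbol\zeta')$, Jensen's inequality gives the result. ∎

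### 5.3. The lower bound in Theorem 1

For $\delta>0$, let $N(\delta)$ be the largest number of points of $\{\mathbf f\in\mathcal F,\ \|\mathbf f\|\le4\delta\}$ at mutual distances greater than $\delta$. There is an absolute constant $C_1$ such that
$$\log N(\delta)\le\delta^2\quad\Longrightarrow\quad R_2\le C_1\delta .\tag{9}$$
This is the classical local entropy bound [4, 15]. We recall its proof.

If $N(\delta)=1$, then $\mathcal F$ lies in the ball of radius $\delta$ and the estimator $0$ suffices. Otherwise $\delta^2\ge\log2$. Let $\mathcal T$ be a maximal subset of $\mathcal F$ with mutual distances greater than $2\delta$.

For $\mathbf g\in\mathcal F$ and $x\ge\delta$, the map $\mathbf h\mapsto\delta(\mathbf h-\mathbf g)/(2x)$ sends $\mathcal F$ into itself. So the ball of radius $8x$ around $\mathbf g$ contains at most $N(\delta)$ points of $\mathcal F$ at mutual distances greater than $2x$. By induction on $j\ge1$, a ball of radius $2\delta4^j$ centred in $\mathcal F$ contains at most $e^{j\delta^2}$ points of $\mathcal T$.

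Let $\hat{\mathbf f}$ be the point of $\mathcal T$ nearest to $\mathbf Y$, and take $\mathbf g\in\mathcal T$ with $\|\mathbf g-\mathbf f\|\le2\delta$. A point at distance $x\ge8\delta$ from $\mathbf g$ is preferred to $\mathbf g$ with probability at most $e^{-x^2/32}$. Thus, for $j\ge2$,
$$P\big(2\delta4^j<\|\hat{\mathbf f}-\mathbf g\|\le2\delta4^{j+1}\big)\le\exp\big((j+1-16^j/8)\delta^2\big)\le2^{-16^{j-1}} .$$
Summing over $j$ proves (9).

We may assume $R_2>0$ and take $\delta=R_2/(2C_1)$. By (9), $N(\delta)>e^{\delta^2}$. Proposition 2, with $p=2$, $D=\delta^2$, $\Delta=\delta$ and $B=4$, gives the lower bound. ∎

### 5.4. The lower bounds in Theorem 2

Fix $r>0$. Let $J=\lceil\log_2(8n)\rceil$ and, for $1\le j\le J$, set
$$b_j=2^{j-1-J}r,\qquad m_j=(r/b_j)^p,\qquad D_j=J^{-3}m_jb_j^2 .$$
The sequence $D_j$ is nondecreasing because $p\le2$. For $\mathbf f\in\mathcal F$ with $\|\mathbf f\|_p\le r$, define the slices
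$$\mathbf f^{[j]}=\operatorname{sign}(\mathbf f)\min\{(|\mathbf f|-b_j)_+,\,b_j\}.$$
They belong to $\mathcal F$ by (T), and $\|\mathbf f-\sum_j\mathbf f^{[j]}\|_p\le nb_1\le r/8$. The $j$-th slice has at most $m_j$ nonzero coordinates, each bounded by $b_j$, and its $\ell_p$ norm is at most $r$.

Among all $j$-th slices, take a maximal set $\mathcal N_j$ that contains $0$ and has mutual $\ell_p$ distances greater than $r/(8J)$. A volume comparison gives $|\mathcal N_j|\le(1+16J)^n$. We claim that, for an absolute constant $C_2$,
$$\log|\mathcal N_j|\le D_j\ \text{ for all }j\quad\Longrightarrow\quad R_p\le C_2r .\tag{10}$$

Assume (10) and $R_p>0$, and take $r=R_p/(2C_2)$. Then $|\mathcal N_j|>e^{D_j}$ for some $j$. The set $\mathcal H=J^{-3/2}\mathcal N_j$ satisfies the assumptions of Proposition 2 with
$$D=D_j\le n\log(1+16J),\qquad\Delta=r/(8J^{5/2}),\qquad B=8J .$$
As $\gamma=1$, we obtain the lower bound $cR_p/\log^{19/2}n$, which proves the theorem.

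*Proof of (10).* Let $\varphi(x)=\operatorname{sign}(x)|x/r|^{p-1}$, with $\varphi(0)=0$, act coordinatewise. Define the seminorm
$$|\mathbf z|_*=\max\big\{|\langle\varphi(\mathbf g_1+\dots+\mathbf g_J),\mathbf z\rangle|,\ \mathbf g_j\in\mathcal N_j\big\}.$$
If $\mathbf f\in\mathcal F$ and $\|\mathbf f\|_p=r$, some $\mathbf g=\sum_j\mathbf g_j$ satisfies $\|\mathbf f-\mathbf g\|_p\le r/4$. By Hölder's inequality,
$$\langle\varphi(\mathbf g),\mathbf f\rangle\ge(\|\mathbf g\|_p/r)^{p-1}\big(\|\mathbf g\|_p-r/4\big)\ge r/4 .$$
Rescaling the elements of larger norm, we deduce that
$$\|\mathbf f\|_p\le r+4|\mathbf f|_*\qquad\text{for all }\mathbf f\in\mathcal F .\tag{11}$$

To bound $|\boldsymbol\varepsilon|_*$, write $\varphi(\mathbf g)$ as the sum over $j$ of the increments
$$\varphi(\mathbf g_1+\dots+\mathbf g_j)-\varphi(\mathbf g_1+\dots+\mathbf g_{j-1}).$$
The $j$-th increment vanishes outside the support of $\mathbf g_j$, and its coordinates are bounded by $4(b_j/r)^{p-1}$. It takes at most $e^{JD_j}$ values. If $\mathcal N_j=\{0\}$, it is zero. Otherwise $D_j\ge\log2$, and the Gaussian maximal inequality bounds the $L_2$ norm of its largest absolute scalar product with $\boldsymbol\varepsilon$ by
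$$C\sqrt{JD_jm_j}\,(b_j/r)^{p-1}=Cr/J .$$
Hence $(E|\boldsymbol\varepsilon|_*^2)^{1/2}\le Cr$.

Let $\hat{\mathbf f}$ minimise $|\mathbf Y-\mathbf g|_*$ over $\mathbf g\in\mathcal F$, up to an error $r$. Then $|\hat{\mathbf f}-\mathbf f|_*\le2|\boldsymbol\varepsilon|_*+r$. Applying (11) to $(\hat{\mathbf f}-\mathbf f)/2\in\mathcal F$ gives $\|\hat{\mathbf f}-\mathbf f\|_p\le6r+8|\boldsymbol\varepsilon|_*$, and (10) follows. ∎

## REFERENCES

[1] V. Anantharam, A. Gohari, S. Kamath and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133 (2013).

[2] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** (2002) 577-606.

[3] Y. Baraud, S. Huet and B. Laurent, Adaptive tests of qualitative hypotheses. *ESAIM Probab. Stat.* **7** (2003) 147-159.

[4] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** (1983) 181-237.

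[5] G. Blanchard, A. Carpentier and M. Gutzeit, Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* **12** (2018) 3713-3735.

[6] S.G. Bobkov, F. Götze and H. Sambale, Higher order concentration of measure. *Commun. Contemp. Math.* **21** (2019).

[7] T.T. Cai and M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** (2011) 1012-1041.

[8] D.L. Donoho, R.C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** (1990) 1416-1437.

[9] M. Fathi, Higher-order Stein kernels for Gaussian approximation. *Studia Math.* **256** (2021) 241-258.

[10] Y. Han, J. Jiao and R. Mukherjee, On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** (2020) 1243-1294.

[11] A. Juditsky and A. Nemirovski, On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** (2002) 498-527.

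[12] J.R. Lee, S. Oveis Gharan and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* **61** (2014).

[13] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** (1999) 221-253.

[14] A. Nemirovski, *Topics in non-parametric statistics*. Springer, *Lecture Notes in Math.* **1738** (2000).

[15] M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69** (2023) 1244-1260.

[16] S. Thépaut and N. Verzelen, Optimal estimation of Schatten norms of a rectangular matrix. *Ann. Statist.* **52** (2024).

[17] Y.-X. Wang, J. Sharpnack, A.J. Smola and R.J. Tibshirani, Trend filtering on graphs. *J. Mach. Learn. Res.* **17** (2016).

[18] L. Wasserman, A. Ramdas and S. Balakrishnan, Universal inference. *Proc. Natl. Acad. Sci. USA* **117** (2020) 16880-16890.
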